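# Near Root-$n$ ATE Estimation When Unknown Instruments Destroy Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instruments push propensity scores toward zero and one, and can make weighting estimators of the average treatment effect (ATE) converge arbitrarily slowly. Yang and Evans (2025) proposed to remove their influence after the propensity score has been fitted, by letting the outcomes inform the weights. We show that filtering of this kind can recover almost the parametric rate. Suppose the log-odds of treatment is the sum of a light-tailed component and an independent component that does not modify the effect. Neither component is observed, the second has an arbitrary unknown distribution, and only a fraction $\kappa$ of the population need have overlap. A convex program then gives valid confidence intervals of length $n^{-1/2+o(1)}$, even with nuisance functions estimated at rate $n^{-1/4}$. When the light-tailed component is bounded and $\kappa$ is small, the minimax error is $n^{-1/2+\Theta(1/(\kappa\log\log n))}$. Outcome information is necessary for this rate: all weights that ignore the outcomes have worst-case error at least $n^{-O(\kappa)}$.

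*Key words:* causal inference, average treatment effect, weak overlap, instruments, blind deconvolution, minimax rate.

## 1 Introduction

Inverse propensity weighting (IPW) and its augmented form (AIPW; Robins et al., 1994) lose the root-$n$ rate when extreme propensity scores are too common (Khan and Tamer, 2010). The loss can be caused entirely by instruments, which affect the treatment and are otherwise unrelated to the outcome. An analyst who knows the causal graph can drop them (Rotnitzky and Smucler, 2020; Henckel et al., 2022). With text or other complex covariates, the instruments are unknown and need not correspond to any recorded variable.

Yang and Evans (2025), building on Taufiq et al. (2023), suggested a way around this. They keep all covariates in the propensity model and then regress the weights on the outcome, so that variation due to instruments averages out. With the true regression function, their marginal ratio estimators (MR and AMR) have smaller variance than IPW and AIPW. Their theory assumes bounded inverse propensities, however, and obtains the gain only if that regression is learned at rate $o(n^{-1/2})$.

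This leaves open the question behind their proposal. Can a feasible post-hoc procedure undo the damage from instruments that it cannot identify?

We show that it can, however severe the damage, provided the instruments enter the log-odds additively. There are four main findings.

1. For **every** distribution of the instrument component, the ATE can be estimated at rate $n^{-1/2+o(1)}$ from the triples (propensity score, treatment, outcome). Positivity may fail for most of the population, and the outcome regression may be arbitrarily rough. The rate survives estimation of the propensity score (Theorems 1 and 2).
2. The $o(1)$ cannot be removed. We find its order jointly in the amount of overlap and the tail weight of the confounding component (Theorem 3).
3. Weights that ignore the outcomes lose a polynomial factor (Theorem 4).
4. Without additivity, the causal graph and bounded confounding do not allow any polynomial rate, even when the oracle MR weights are bounded (Proposition 3).

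Section 2 gives the model and reviews earlier work. Section 3 defines the procedure, Section 4 states its guarantees and the lower bounds, and Section 5 discusses limitations. The remaining proofs are in Appendix A.

## 2 Background

### 2.1 Problem set-up and notation

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X$ in an arbitrary space and $A\in\{0,1\}$. Sample averages are denoted $\mathbb P_n$. The letters $c,C$ denote positive absolute constants that may change between appearances.

**Assumption 1.** The potential outcomes satisfy $Y^0,Y^1\in[0,1]$, $Y=Y^A$ and $(Y^0,Y^1)\perp A\mid X$.

The target is $\theta=\mathbb E[Y^1-Y^0]$. Write $\pi(X)=\mathbb P(A=1\mid X)$, $\mu^a(X)=\mathbb E[Y^a\mid X]$, $\tau=\mu^1-\mu^0$, and
$$
L=\operatorname{logit}\pi(X)\in[-\infty,\infty],\qquad h(A,X)=\frac{A-\pi(X)}{\pi(X)\{1-\pi(X)\}}.
$$
Positivity is not assumed, and $h$ is used only where $0<\pi<1$. Hats denote plug-in estimates. As in Yang and Evans (2025), put $\hat Y^*=Y-\hat\pi\hat\mu^0-(1-\hat\pi)\hat\mu^1$, so that AIPW is $\mathbb P_n[\hat h\hat Y^*]$.

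### 2.2 Latent instruments

**Assumption 2.** There are independent random variables $U\in[-\infty,\infty]$ and $V\in\mathbb R$ such that
$$
L=U+V,\qquad \mathbb E[Y^1-Y^0\mid U,V]=\mathbb E[Y^1-Y^0\mid V].
$$

We call $U$ the instrument component and $V$ the confounding component. They are unobserved, and the decomposition need not be unique.

**Definition 1.** The class $\mathcal P(\kappa,r,B)$ contains the laws that satisfy Assumptions 1 and 2 with
$$
\mathbb P\{0.1\le\pi(X)\le0.9\}\ge\kappa,\qquad \mathbb E e^{r|V|}\le B.
$$
The class $\mathcal P_{\rm bdd}(\kappa)$ is defined in the same way, with $|V|\le1$ replacing the moment bound.

**Example 1.** Let $X$ be an unknown invertible transformation of instruments $X_I$, confounders $X_C$ and other variables. Suppose $X_I\perp(X_C,Y^0,Y^1)$ and $L=f(X_I)+g(X_C)$ for arbitrary functions $f$ and $g$. Then Assumption 2 holds. This covers every additive logistic model on the causal graph of Yang and Evans (2025, Figure 2b), including the assignment mechanism in their simulations.

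The model contains strict overlap ($U=0$) and constant effects ($V=0$) as special cases. It also allows $U$ to contain confounders that do not modify the effect. No moment, smoothness or tail condition is placed on $U$.

To see what is at stake, suppose $\mathbb P(\pi<t)\asymp t^\gamma$ with $0<\gamma<1$. Trimming at level $t$ gives worst-case bias of order $t^\gamma$ and variance of order $t^{\gamma-1}/n$. The resulting rate $n^{-\gamma/(1+\gamma)}$ can be an arbitrarily small power of $n$. Our classes include these tails, much heavier ones, and atoms at $\pi\in\{0,1\}$.

### 2.3 Related work

One response to weak overlap is to change the target (Crump et al., 2009; Li et al., 2018) or to report bounds (Susmann et al., 2025). Another is to extrapolate, using smoothness of the outcome regression in the covariates (Armstrong and Kolesár, 2021; Mou et al., 2023) or in the propensity score (Ma and Wang, 2020). Orihara et al. (2026) extrapolate a family of weighted effects by polynomial approximation. We assume no smoothness of either regression.

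A second line of work learns a representation that omits instruments (Benkeser et al., 2020; Christgau and Hansen, 2024; Clivio et al., 2026). These methods need the outcome model or the representation to be estimated well. Moosavi et al. (2023) review the conflict between dropping instruments and uniformly valid inference. Our procedure never estimates $U$ or $V$ for any unit.

The closest earlier work is Eckles et al. (2020). They study regression discontinuity designs whose running variable is a noisy measurement of a latent variable. The noise distribution is **known**, and they use it to build linear estimators that balance the latent variable. Here $U$ plays the role of that noise, but its distribution is unknown and arbitrary. Theorem 4 shows that linear estimators then no longer suffice.

We borrow several tools. Identity (2) below is the cross-relation of blind channel identification (Xu et al., 1995). Optimizing a functional over all mixing measures compatible with the data follows Ignatiadis and Wager (2022), among others. The correction in (4) is the usual one for estimands that depend on the propensity score (see Kennedy, 2019). The dimension count in Lemma 1 is in the spirit of Borwein and Erdélyi (2006). Cai and Low (2004) study the failure of linear estimators on nonconvex classes in Gaussian models.

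## 3 Methodology

### 3.1 The cross-convolution estimator

Fix the kernel and Hilbert norm
$$
k(x)=(1+4|x|)e^{-4|x|},\qquad \|f\|_H^2=\int f(t)^2e^{-4|t|}\,dt.
$$
For a signed measure $\delta$, Minkowski's inequality gives
$$
\|f*\delta\|_H\le\|f\|_H\int e^{2|v|}\,|\delta|(dv).\tag{1}
$$
Let $K(s)$ be the function $t\mapsto k(t-\operatorname{logit}s)$, with $K(0)=K(1)=0$. We reduce the problem to two curves,
$$
p=\mathbb E[K(\pi(X))],\qquad q=\mathbb E[K(\pi(X))\,\tau(X)].
$$
The first is a smoothed density of the log-odds. The second weights that density by the treatment effect.

Let $u$ be the law of $U$ restricted to $\mathbb R$, let $\nu$ be the law of $V$, and put $\beta(dv)=\mathbb E[Y^1-Y^0\mid V=v]\,\nu(dv)$. Then $|\beta|\le\nu$ and $\beta(\mathbb R)=\theta$.

**Proposition 1 (Cross-relation).** Under Assumptions 1 and 2, $p=k*u*\nu$ and $q=k*u*\beta$. Consequently
$$
q*\nu=p*\beta.\tag{2}
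$$

*Proof.* We have $q(t)=\mathbb E[k(t-U-V)(Y^1-Y^0)]$, with $k(\pm\infty)=0$. Condition on $(U,V)$ and use independence. The formula for $p$ follows in the same way, and convolution is commutative. ∎

The instrument distribution has cancelled from (2). It remains to estimate the curves. With known propensity scores we use
$$
\hat p=\mathbb P_n[K(\pi)],\qquad \hat q=\mathbb P_n[K(\pi)\,h\,(Y-\tfrac12)],\tag{3}
$$
where units with $\pi\in\{0,1\}$ contribute zero. With estimated nuisance functions we use
$$
\begin{aligned}
\hat p&=\mathbb P_n[K(\hat\pi)+K'(\hat\pi)(A-\hat\pi)],\\
\hat q&=\mathbb P_n[K(\hat\pi)\hat h\hat Y^*+K'(\hat\pi)\hat\tau\,(A-\hat\pi)].
\end{aligned}\tag{4}
$$

**Definition 2 (Cross-convolution interval).** Given $r\ge2$, $B\ge1$ and $\epsilon>0$, call $(\nu',\beta')$ *feasible* if $\nu'$ is a probability measure, $|\beta'|\le\nu'$, and
$$
\int e^{r|v|}\nu'(dv)\le B,\qquad \|\hat q*\nu'-\hat p*\beta'\|_H\le\epsilon\int e^{2|v|}\nu'(dv).
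$$
Let $\mathcal I(r,B,\epsilon)$ be the set of values $\beta'(\mathbb R)$ over all feasible pairs.

The constraints are convex, so $\mathcal I$ is an interval, possibly empty. It shrinks as $r$ increases. The following estimator needs no knowledge of $\kappa$, $r$ or $B$.

**Algorithm 1 (Cross-convolution estimator).**

1. Split the data into a fixed number of folds of comparable size. For each fold, fit $\hat\pi\in(0,1)$ and $\hat\mu^a\in[0,1]$ on the other folds.
2. Compute (4) on each fold and average over folds. If $\pi$ is known, use (3) instead.
3. Set $\epsilon_n=n^{-1/2}\log n$ and $B_n=n^{1/\log\log n}$. Find the largest integer $\hat r\in[2,n]$ for which $\mathcal I(\hat r,B_n,\epsilon_n)$ is nonempty.
4. Return its midpoint $\hat\theta_{CC}$, or zero if there is no such integer.

The data enter the analysis only through the event
$$
\|\hat p-p\|_H+\|\hat q-q\|_H\le\epsilon.\tag{5}
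$$
Define the nuisance errors by
$$
e_\pi^2=\mathbb E\{\hat\pi(X)-\pi(X)\}^2,\qquad e_\mu^2=\mathbb E\{\hat\mu^A(X)-\mu^A(X)\}^2,
$$
with the fitted functions held fixed. These are ordinary prediction errors on observed data. In particular, $\hat\mu^1$ need not be accurate where nobody is treated.

**Proposition 2 (Accuracy of the curves).** Suppose Assumption 1 holds, and let $0<\alpha<1$.

(i) For the estimates (3), event (5) has probability at least $1-\alpha$ when $\epsilon=4\{1+\sqrt{2\log(1/\alpha)}\}/\sqrt n$.

(ii) For the estimates (4), conditionally on nuisance functions fitted on an independent sample, the same holds when $\epsilon=C\{\sqrt{\log(e/\alpha)/n}+e_\pi(e_\pi+e_\mu)\}$.

### 3.2 How the outcomes inform the weights

If $u$ were known, we could seek a function $g$, small where overlap is poor, with $\mathbb E g(U+v)\approx1$ for all relevant $v$. Then $\mathbb P_n[g(L)hY]$ would be stable and nearly unbiased. The treatment data reveal only $u*\nu$, however. This distribution may factor in many ways, and different factorizations call for different $g$.

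Definition 2 uses the outcomes to choose among candidates $\nu'$. It does not have to find the true one. For any feasible pair,
$$
q*\nu'-p*\beta'=k*u*\delta,\qquad \delta=\beta*\nu'-\nu*\beta',\tag{6}
$$
and $\delta(\mathbb R)=\theta-\beta'(\mathbb R)$ is exactly the estimation error. The measure $\delta$ has light tails, and $k*u*\delta$ is small where there is overlap. We will show that these two facts force $\delta(\mathbb R)$ to be small, whatever $u$ is.

### 3.3 Connection with the marginal ratio

The MR weight is $w(Y)=\mathbb E[h\mid Y]$. The argument that it filters instruments uses only the causal graph. The next result shows that a feasible estimator needs more than the graph.

**Proposition 3 (The graph alone is not enough).** For every $n\ge2$ there are two laws satisfying Assumption 1, with the same law of $(X,A)$, such that under each:

- there are latent variables $X_I,X_C$ with $X_I\perp(X_C,Y^0,Y^1)$;
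- $L=f(X_I)+g(X_I,X_C)$ with $|g|\le1$;
- $\mathbb P(\pi=1/2)=1/2$ and $|w|\le8$.

Every estimator has $\mathbb E|\hat\theta-\theta|\ge c/\log n$ under at least one of the two laws.

The oracle MR estimator is unbiased with variance at most $64/n$ under both laws. Thus its variance can be far below the error of any feasible procedure. The only departure from Example 1 is a bounded interaction.

## 4 Near root-$n$ estimation and its optimality

### 4.1 Coverage and length

The main step is a deterministic inequality that holds for every instrument distribution.

**Lemma 1 (Stability).** Let $u$ be a nonnegative measure of mass at most one, with $\rho=\int e^{-4|x|}u(dx)>0$. For every finite signed measure $\delta$ and every integer $d\ge3$,
$$
|\delta(\mathbb R)|\le12^{\lceil2d/\rho\rceil}\left\{\|k*u*\delta\|_H+\frac{4^d}{d!}\int|v|^d\,|\delta|(dv)\right\}.
$$

The prefactor grows exponentially in $d$. The last term decays faster than any exponential when $\delta$ has all exponential moments. The Fourier transform of $u$ is allowed to have zeros and to decay at any speed.

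**Theorem 1 (Finite-sample guarantee).** Let $\mathbb P\in\mathcal P(\kappa,r,B)$ with $r\ge16$, and let $0<\epsilon\le1$. On event (5), the interval $\mathcal I(r,B,\epsilon)$ contains $\theta$ and has length at most
$$
e^{C/\kappa}\,B^3\,\epsilon^{\,1-C/(\kappa\log r)}.
$$

With Proposition 2(i), this gives a confidence interval that is valid uniformly over the class at every sample size.

**Theorem 2 (Near root-$n$ rate).** Suppose Assumptions 1 and 2 hold. Suppose also that $\pi$ is known, or that $e_\pi(e_\pi+e_\mu)=O_{\mathbb P}(n^{-1/2})$ in every fold.

(i) Let $V$ be sub-Gaussian and $\mathbb P(0.1\le\pi\le0.9)\ge\kappa>0$. Put $r_n=\lceil(\log n)^{1/3}\rceil$. With probability tending to one, $\mathcal I(r_n,B_n,\epsilon_n)$ contains both $\theta$ and $\hat\theta_{CC}$, and has length at most
$$
n^{-1/2+C/(\kappa\log\log n)}.
$$

(ii) Let $\mathbb E e^{r|V|}<\infty$ for all $r$, and $\mathbb P(0<\pi<1)>0$. Then $\hat\theta_{CC}-\theta=O_{\mathbb P}(n^{-1/2+\gamma})$ for every $\gamma>0$.

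**Remark 1 (Approximate additivity).** Suppose $(U,V)$ satisfies the conditions of Theorem 1 for $\pi_0=\operatorname{expit}(U+V)$, while the true propensity satisfies only $\mathbb E|\pi-\pi_0|\le\eta$. The map $K$ is Lipschitz by (7) below, so $p$ and $q$ are within $C\eta$ of $k*u*\nu$ and $k*u*\beta$. The proof of Theorem 1 then applies with tolerance $\epsilon+C\eta$.

### 4.2 The minimax rate

Let $R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat\theta-\theta|$. The infimum is over all estimators that may use the full data and the true propensity function.

**Theorem 3 (Minimax rate).** There are absolute constants $\kappa_0,c,C>0$ such that the following hold for $0<\kappa\le\kappa_0$.

(i) If $\log n\ge C/\kappa$ and $16\le r\le\log n$, then
$$
n^{-\frac12+\frac{c}{1+\kappa\log r}}\le R_n\{\mathcal P(\kappa,r,2)\}\le n^{-\frac12+\frac{C}{1+\kappa\log r}}.
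$$

(ii) For all sufficiently large $n$, depending on $\kappa$,
$$
n^{-\frac12+\frac{c}{\kappa\log\log n}}\le R_n\{\mathcal P_{\rm bdd}(\kappa)\}\le n^{-\frac12+\frac{C}{\kappa\log\log n}}.
$$

The lower bounds hold even if the laws of $U$ and $V$ are known.

So not knowing the instrument distribution changes at most the constants in these exponents. Part (i) also shows that a single exponential moment of $V$ is not enough for a uniform rate $n^{-1/2+o(1)}$.

### 4.3 Outcome information is necessary

Call an estimator *outcome-blind* if it has the form $W_0+\sum_{i=1}^nW_iY_i$, where $W_0,\dots,W_n$ are arbitrary functions of $(X_j,A_j)_{j\le n}$. This includes IPW, overlap weighting, covariate balancing and matching, with any trimming rule based on the design. It also includes AIPW with a linear outcome smoother whose tuning does not use the outcomes.

**Theorem 4 (Cost of ignoring the outcomes).** Let $0<\kappa\le\kappa_0$ and let $n$ be sufficiently large, depending on $\kappa$. Every outcome-blind estimator satisfies
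$$
\sup_{\mathbb P\in\mathcal P_{\rm bdd}(\kappa)}\mathbb E|\hat\theta-\theta|\ge n^{-C\kappa}.
$$
This holds even if the weights may use the true law of $(X,A)$.

For each small fixed $\kappa$, outcome information therefore improves the attainable exponent from at most $C\kappa$ to $1/2$.

## 5 Discussion

Under additive log-odds, unknown instruments cost only a subpolynomial factor in ATE estimation. They can be filtered out after the propensity score is fitted, and the weights must use the outcomes to do so. This supports the principle put forward by Yang and Evans (2025), although the mechanism that achieves it is different from theirs.

The results have limits. Assumption 2 is a substantive restriction, and Proposition 3 shows that its additivity cannot simply be dropped. The procedure needs a consistent propensity estimate, so it is not doubly robust. The constants in the length bounds are large, and the lower bounds are proved only for small $\kappa$. The convex program must be discretized in practice, and we have not studied its numerical performance.

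Policy evaluation is a natural next application, since log importance weights are additive whenever the policies factorize.

## Appendix A. Main proofs

For a polynomial or Laurent polynomial $Q$, let $|Q|_1$ be the sum of the absolute values of its coefficients. In A.2 and A.5, $\pi$ denotes the number $3.14\ldots$

### A.1 Proof of Proposition 2

Let $\ell=\operatorname{logit}s$. Since $|t|\ge|\ell|-|t-\ell|$, for $j=0,1,2$ we have
$$
\|k^{(j)}(\cdot-\ell)\|_H^2\le e^{-4|\ell|}\int k^{(j)}(x)^2e^{4|x|}\,dx.
$$
The kernel is twice continuously differentiable and these integrals are finite. For $j=0$ the integral equals $5/2$.

**(i)** We have $|h(Y-\frac12)|\le e^{|L|}$, so both summands in (3) have norm at most $2$. Their means are $p$ and $q$. The left side of (5) therefore has expectation at most $4/\sqrt n$. Changing one observation changes it by at most $8/n$, and McDiarmid's inequality gives the claim.

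**(ii)** We have $e^{-|\ell|}\le4s(1-s)$, $d\ell/ds=\{s(1-s)\}^{-1}$ and $|d^2\ell/ds^2|\le\{s(1-s)\}^{-2}$. The chain rule gives
$$
\|K^{(j)}(s)\|_H\le C\{s(1-s)\}^{2-j},\qquad j=0,1,2.\tag{7}
$$
The summands in (4) thus have norm at most $C$, and they concentrate as in (i).

It remains to bound the biases. Put $\Delta=K(\hat\pi)+K'(\hat\pi)(\pi-\hat\pi)-K(\pi)$. Taylor's formula and (7) give $\|\Delta\|_H\le C(\hat\pi-\pi)^2$, and this extends to $\pi\in\{0,1\}$ by continuity. The bias of $\hat p$ is $\mathbb E\Delta$. The bias of $\hat q$ is the expectation of
$$
\tau\Delta+(\pi-\hat\pi)\left[K'(\hat\pi)(\hat\tau-\tau)+K(\hat\pi)\left\{\frac{\mu^1-\hat\mu^1}{\hat\pi}+\frac{\mu^0-\hat\mu^0}{1-\hat\pi}\right\}\right].
$$
By (7), the square bracket has norm at most $C\hat\pi(1-\hat\pi)\sum_a|\hat\mu^a-\mu^a|$. Now use $\hat\pi(1-\hat\pi)\le\pi(1-\pi)+|\hat\pi-\pi|$ and Cauchy–Schwarz. Both biases have norm at most $Ce_\pi(e_\pi+e_\mu)$. ∎

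### A.2 Proof of Lemma 1

Put $J=\lceil2d/\rho\rceil$, $F=k*u*\delta$ and $\eta=(4^d/d!)\int|v|^d|\delta|(dv)$. We may assume $\eta<\infty$ and $\delta(\mathbb R)\ne0$. Write $\mathcal Ff(\omega)=\int e^{-i\omega x}f(dx)$, and set
$$
z=\frac4{4+i\omega},\qquad \zeta=2z-1=\frac{4-i\omega}{4+i\omega},\qquad \sigma(d\omega)=\frac{|z|^2}{4\pi}\,d\omega.
$$
The measure $\sigma$ is the Cauchy law with scale $4$. Under it, $\zeta$ is uniform on the unit circle. Direct calculation gives
$$
\int\mathcal Fu\,d\sigma=\rho,\qquad|\mathcal Fu|\le1,\qquad\mathcal Fk=|z|^4,\qquad\bar z=z/\zeta.
$$

**Step 1: replace $\delta$ by a polynomial.** Since $i\omega z=4(1-z)$, the function
$$
R=z^d\sum_{j<d}\frac{(-i\omega)^j}{j!}\int v^j\,\delta(dv)
$$
is a polynomial in $\zeta$ of degree at most $d$. Its value at $\zeta=1$ is $R(1)=\delta(\mathbb R)$. Taylor's theorem and $|\omega z|\le4$ give
$$
|z^d\mathcal F\delta-R|\le\eta\qquad\text{for all }\omega\in\mathbb R.\tag{8}
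$$

**Step 2: count dimensions.** The polynomials in $\zeta$ of degree less than $J$ form a $J$-dimensional subspace of $L^2(\sigma)$. Choose an orthonormal basis $g_1,\dots,g_J$ whose first $J-d$ elements span $\{RQ:\deg Q<J-d\}$.

This basis is a unitary transformation of $1,\zeta,\dots,\zeta^{J-1}$, so $\sum_j|g_j|^2=J$ on the circle. Therefore
$$
\sum_{j\le J-d}\operatorname{Re}\int\mathcal Fu\,|g_j|^2\,d\sigma\ge J\rho-d\ge J\rho/2.
$$
Hence there is a polynomial $g=RQ$, with $\deg Q<J-d$ and $\|g\|_{L^2(\sigma)}=1$, such that
$$
\left|\int\mathcal Fu\;RQ\,\bar g\,d\sigma\right|\ge\rho/2.\tag{9}
$$

**Step 3: bound $Q$.** The Mahler measure $M(f)=\exp\int\log|f|\,d\sigma$ of a polynomial is multiplicative. It satisfies $M(f)\le\|f\|_{L^2(\sigma)}$ by Jensen's inequality, and $|f|_1\le2^{\deg f}M(f)$ (Mahler, 1960). Thus
$$
|\delta(\mathbb R)|\,|Q|_1\le|R|_1|Q|_1\le2^{J-1}M(g)\le2^{J-1}.\tag{10}
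$$

**Step 4: pass to the weighted norm.** For $j\ge0$, write $z\zeta^j=\mathcal F\ell_j$. The function $\ell_j$ vanishes on $x<0$ and is a real polynomial times $e^{-4x}$ on $x>0$. The transform of $e^{2x}\ell_j(x)$ is
$$
\frac4{2+i\omega}\left(\frac{6-i\omega}{2+i\omega}\right)^j.
$$
The ratio in parentheses has modulus at most $3$, so Plancherel's theorem gives $\int\ell_j^2e^{4|x|}dx\le4\cdot9^j$. For $j<0$, the function $z\zeta^j=\bar z\,\bar\zeta^{\,|j|-1}$ is the transform of $\ell_{|j|-1}(-x)$.

Since $F\in L^2(\mathbb R)$, Parseval's identity and Cauchy–Schwarz give, for every integer $j$,
$$
\left|\frac1{4\pi}\int\mathcal FF\;z\zeta^j\,d\omega\right|\le3^{|j|}\|F\|_H.\tag{11}
$$

**Step 5: combine.** Using $\mathcal FF=|z|^4\,\mathcal Fu\,\mathcal F\delta$ and $|z|^{-2}=\zeta z^{-2}$,
$$
\int\mathcal Fu\;z^d\mathcal F\delta\;Q\bar g\,d\sigma=\frac1{4\pi}\int\mathcal FF\;z\,\{\zeta z^{d-3}Q\bar g\}\,d\omega.
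$$
The expression in braces is a Laurent polynomial in $\zeta$ with exponents in $[-J,J]$. Its coefficient norm is at most $\sqrt J\,|Q|_1$, because $z=(1+\zeta)/2$ and $|g|_1\le\sqrt J$. By (8), (9) and (11),
$$
\rho/2\le|Q|_1\{\sqrt J\,3^J\|F\|_H+\eta\}.
$$
Multiply by $|\delta(\mathbb R)|$ and apply (10). This gives $|\delta(\mathbb R)|\le\rho^{-1}\sqrt J\,6^J(\|F\|_H+\eta)$. Finally, $\rho^{-1}\sqrt J\le J^{3/2}/6\le2^J$. ∎

### A.3 Proof of Theorem 1

By (1), (2) and (5), the true pair $(\nu,\beta)$ is feasible. Hence $\theta\in\mathcal I$.

Take any feasible pair and define $\delta$ by (6). Feasibility, (1) and (5) give
$$
\|k*u*\delta\|_H\le2B\epsilon,\qquad\int e^{r|v|}|\delta|(dv)\le2B^2.
$$
We have $\int\mathbb P(|U+v|\le\log9)\,\nu(dv)\ge\kappa$. By Markov's inequality, the set where $e^{r|v|}>2B/\kappa$ has $\nu$-mass at most $\kappa/2$. So some $v_0$ satisfies
$$
e^{r|v_0|}\le2B/\kappa,\qquad\mathbb P(|U+v_0|\le\log9)\ge\kappa/2.
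$$
Translate $u$ by $v_0$ and $\delta$ by $-v_0$. This changes neither $u*\delta$ nor $\delta(\mathbb R)$. After the translation, $\rho\ge9^{-4}\kappa/2$ and $\int e^{r|v|}|\delta|(dv)\le4B^3/\kappa$.

Take $d=3+\lfloor2\log(1/\epsilon)/\log r\rfloor$. Since $r\ge16$,
$$
\frac{4^d|v|^d}{d!}\le(4/r)^de^{r|v|}\le r^{-d/2}e^{r|v|}\le\epsilon\,e^{r|v|}.
$$
Lemma 1 now gives
$$
|\theta-\beta'(\mathbb R)|\le12^{1+2d/\rho}\,\frac{6B^3\epsilon}{\kappa}\le e^{C/\kappa}B^3\epsilon^{1-C/(\kappa\log r)}.
$$
The length is at most twice this, and the factor $2$ is absorbed into $C$. ∎

### A.4 Proof of Theorem 2

Apply Proposition 2 to each fold. By the triangle inequality, the left side of (5) is $O_{\mathbb P}(n^{-1/2})$. So (5) holds with $\epsilon=\epsilon_n$ with probability tending to one. On that event, consider any integer $r\in[16,n]$ with $\mathbb Ee^{r|V|}\le B_n$. Then $\hat r\ge r$, and by nesting $\mathcal I(r,B_n,\epsilon_n)$ contains both $\theta$ and $\hat\theta_{CC}$.

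For (i), $\log\mathbb Ee^{r_n|V|}=O\{(\log n)^{2/3}\}=o(\log B_n)$. Theorem 1 with $r=r_n$ gives the stated length.

For (ii), choose $b$ with $\kappa:=\mathbb P(|L|\le b)>0$. The proof of Theorem 1 holds with $b$ in place of $\log9$, and with a constant $C_b$ in place of $C$. For each fixed integer $r\ge16$, the error is then at most $n^{-1/2+C_b/(\kappa\log r)+o(1)}$ with probability tending to one. Take $r$ large. ∎

### A.5 A difficult instrument distribution

Theorems 3 and 4 use the same construction. For a step $b>0$, let $(Sf)(x)=f(x+b)$.

**Lemma 2.** Put $c_0=e^{-3-\pi}/12$. Let $d\ge3$ be odd, $T\ge d$ and $0<b\le1/4$. There are a bounded, positive, continuous density $f$ and a real polynomial $D(y)=\sum_{l=0}^dD_ly^l$ such that:

(a) $\int_{-1}^1f\ge2c_0d/T$;

(b) $|D|_1\le(2/b)^d$ and $|D(1)|\ge(2e)^{-d}/T$;

(c) $D(S)f=0$ on $[-T,\infty)$, and $|D(S)f|\le20^df$ everywhere.

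*Proof.* Write $d=2m+1$ and define
$$
\Phi(x)=1+\frac1{m+1}\Big|\sum_{j=0}^me^{ijx/m}\Big|^2.
$$
This trigonometric polynomial has frequencies $j/m$ for $|j|\le m$. Its coefficients are nonnegative and sum to $m+2\le d$, so $\Phi$ and all its derivatives are bounded by $d$. It is at least $1$ and has mean $2$ over its period $2\pi m$. On $[-1,1]$ it is at least $(m+1)\cos^2(1/2)\ge d/3$.

Let $\psi$ be the convolution of $\psi_0(x)=e^{-|x+2T|/T}$ with $d$ copies of the uniform density on $[-\frac12,\frac12]$. Then $\int\psi=2T$, $\psi\ge e^{-1/2}\psi_0$ and $\psi(x+y)\le e^{|y|/T}\psi(x)$. Each derivative turns one uniform factor into a unit difference, so
$$
|\psi^{(j)}|\le2^je^{1/2}\psi_0\le2^je\,\psi,\qquad j\le d.
$$
On $[-T,\infty)$, $\psi$ is a constant multiple of $e^{-x/T}$.

Set $f=\Phi\psi/\int\Phi\psi$. Over one period of $\Phi$, $\psi$ varies by a factor of at most $e^\pi$. Hence $\int\Phi\psi\le4e^\pi T$. Since $\psi\ge e^{-3}$ on $[-1,1]$, (a) follows.

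For $|j|\le m$ put $s_j=-1/T+ij/m$ and $\lambda_j=(e^{bs_j}-1)/b$. Define
$$
D(y)=\prod_{|j|\le m}\frac{y-e^{bs_j}}b.
$$
The roots are closed under conjugation and lie in the unit disc. So $D$ is real and $|D|_1\le(2/b)^d$. Since $|bs_j|\le1/2$ and $\operatorname{Re}s_j<0$, we have $|s_j|/2\le|\lambda_j|\le|s_j|\le2$. Therefore
$$
|D(1)|=\prod_j|\lambda_j|\ge2^{-d}T^{-1}(m!/m^m)^2\ge(2e)^{-d}/T,
$$
which proves (b).

On $[-T,\infty)$, $f$ is a linear combination of the functions $e^{s_jx}$, and $D(S)$ annihilates each of them. This gives the first part of (c).

For the second part, write $D(S)=\prod_j(\nabla-\lambda_j)$ with $\nabla=(S-1)/b$. Leibniz's rule and $\Phi\ge1$ give, for $j\le d$,
$$
|\nabla^jf(x)|\le\sup_{[x,x+db]}|f^{(j)}|\le de^2\,3^jf(x).
$$
Expanding the product,
$$
|D(S)f|\le de^2\sum_j\binom dj2^{d-j}3^jf=de^25^df\le20^df.\qquad∎
$$

### A.6 Proof of Theorem 3

**Upper bounds.** Use (3) with the value of $\epsilon$ from Proposition 2(i) at $\alpha=1/n$. Return the midpoint of $\mathcal I(r,B,\epsilon)$, or zero if it is empty. By Theorem 1 the risk is at most
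$$
e^{C/\kappa}B^3\epsilon^{1-C/(\kappa\log r)}+2/n.
$$
In (i), $B=2$ and $r\le\log n$. Both $e^{1/\kappa}$ and $\sqrt n\,\epsilon$ are then at most $n^{C/(\kappa\log r)}$. This proves the bound when $\kappa\log r\ge1$. Otherwise the estimator zero, whose risk is at most $1$, suffices. For (ii), take $r=\sqrt{\log n}$ and $B=e^r$.

**Lower bounds.** Take $\kappa_0\le c_0$. Let $d$ be the largest odd integer with
$$
d\,(c_0/\kappa+2\log r)\le\log n,
$$
and put $T=c_0d/\kappa$ and $b=1/r$. The conditions of (i), with $C$ large, imply
$$
T\ge d\ge3,\qquad e^{T/2}r^d\le\sqrt n,\qquad T\ge\frac{c_0\log n}{4(1+\kappa\log r)}.\tag{12}
$$
Take $f$ and $D$ from Lemma 2. Let $U$ have density $f$, and let $V$ be independent of $U$ with
$$
\mathbb P(V=-lb)=(1-e^{-d})\mathbf 1\{l=0\}+e^{-d}|D_l|/|D|_1,\qquad l=0,\dots,d.
$$
Put $X=L=U+V$, and draw $A$ from $\operatorname{Bernoulli}(\operatorname{expit}X)$ using independent randomness. Then $\mathbb Ee^{r|V|}\le2$. Since $\mathbb P(V=0)\ge1/2$, Lemma 2(a) gives $\mathbb P(|L|\le1)\ge\kappa$. For the same reason, the density $f_X$ of $X$ is at least $f/2$.

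Let $\gamma=n^{-1/2}e^{T/2}40^{-d}$. Define $\xi$ on the support of $V$ by $\xi(-lb)\,\mathbb P(V=-lb)=\gamma D_l$. By Lemma 2(b) and (12), $|\xi|\le\gamma(2er)^d\le1/2$.

Set $Y^0=0$. Given $(U,V)$, let $Y^1$ be Bernoulli with mean $1/2$ under $\mathbb P_0$ and mean $1/2+\xi(V)$ under $\mathbb P_1$. Both laws belong to $\mathcal P(\kappa,r,2)$. Their ATEs differ by $\gamma D(1)$, and their regressions $\mu^1$ differ by $\gamma D(S)f/f_X$.

By Lemma 2(c), the chi-squared divergence for one observation is
$$
4\gamma^2\int\operatorname{expit}(x)\frac{\{D(S)f(x)\}^2}{f_X(x)}\,dx\le8\gamma^2e^{-T}400^d=\frac{8\cdot4^{-d}}n\le\frac1{8n}.
$$
By Pinsker's inequality, the two sample laws are within $1/4$ in total variation. Le Cam's two-point bound gives
$$
R_n\ge\tfrac38\gamma|D(1)|\ge\tfrac38\,n^{-1/2}e^{T/2}(80e)^{-d}/T.
$$
We have $d=\kappa T/c_0$ and $T\ge3c_0/\kappa$. For small enough $\kappa_0$, the right side is therefore at least $n^{-1/2}e^{T/4}$. Now (12) proves (i).

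For (ii), take $r=\log n$. Then $|V|\le d/r\le1$, and $1+\kappa\log r\le2\kappa\log\log n$ for large $n$. ∎

### A.7 Proof of Theorem 4

Let $d$ be the smallest odd integer that is at least $\max\{3,\kappa\log(2n)/c_0\}$. Put $T=c_0d/\kappa\ge\log(2n)$ and $b=1/4$, and take $f$ and $D$ from Lemma 2. Let $X=L$ have density
$$
g(x)=\int_0^\infty f(x+y)e^{-y}\,dy.
$$
Then $\int_{-2}^1g\ge2\kappa(1-e^{-1})\ge\kappa$, and the overlap condition holds because $2<\log9$. Also $D(S)g=0$ on $[-T,\infty)$.

**Many factorizations of $g$.** We have $Sg\le e^bg\le2g$, so $|(S-1)^lg|\le3^lg$. For $0<t\le1/8$, define
$$
u_t=\{1+t(S-1)\}^{-1}g=\sum_{l\ge0}(-t)^l(S-1)^lg.
$$
The series converges uniformly and in $L^1$. Its sum is at least $2g/5$ and integrates to one, so $u_t$ is a density. It satisfies $g=(1-t)u_t+tSu_t$.

For $j=0,\dots,d$, put $y_j=8(1+j/d)$ and $t_j=1/y_j$. Define $\mathbb P_j$ as follows. Let $U\sim u_{t_j}$, and independently let $V=-b$ with probability $t_j$ and $V=0$ otherwise. Set $Y^0=0$ and $Y^1=\mathbf 1\{V=0\}$. Then
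$$
\theta_j=1-t_j,\qquad\mu_j^1=(1-t_j)u_{t_j}/g.
$$
Let $\mathbb P_*$ have $U\sim g$, $V=0$ and $Y^0=Y^1=0$. Assign treatment as in A.6. All these laws lie in $\mathcal P_{\rm bdd}(\kappa)$ and share the same law of $(X,A)$.

**A combination that the sample cannot see.** Expand in partial fractions:
$$
\frac{D(1+y)}{\prod_{j=0}^d(1+t_jy)}=\sum_{j=0}^d\frac{a_j}{1+t_jy},\qquad a_j=\frac{D(1-y_j)}{\prod_{i\ne j}(1-y_j/y_i)}.
$$
Setting $y=0$ gives $\sum_ja_j=D(1)$. The numerator of $a_j$ has modulus at most $15^d|D|_1\le120^d$. Its denominator has modulus at least $j!(d-j)!/(2d)^d$. Using $d!\ge(d/e)^d$, we obtain $\sum_j|a_j|\le(480e)^d$.

Substituting the operator $S-1$ for $y$ gives
$$
\sum_ja_ju_{t_j}=\prod_j\{1+t_j(S-1)\}^{-1}D(S)g.
$$
This function vanishes on $[-T,\infty)$, because $D(S)g$ does and $S$ preserves that property.

**The bias.** Let $\mathsf b_j$ and $\mathsf b_*$ be the biases of an outcome-blind estimator under $\mathbb P_j$ and $\mathbb P_*$, conditionally on $(X_i,A_i)_{i\le n}$. Then $\mathsf b_*=W_0$ and
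$$
\frac{\mathsf b_j-\mathsf b_*}{1-t_j}=\sum_{i=1}^nW_iA_i\frac{u_{t_j}(X_i)}{g(X_i)}-1.
$$
With probability at least $1-ne^{-T}\ge1/2$, no treated unit has $X_i<-T$. On that event,
$$
\sum_ja_j\frac{\mathsf b_j-\mathsf b_*}{1-t_j}=-D(1).
$$
Let $\mathcal R$ be the largest risk over these laws. By Jensen's inequality, each conditional bias has expected absolute value at most $\mathcal R$. Hence $|D(1)|/2\le\frac{16}7(480e)^d\,\mathcal R$, and so
$$
\mathcal R\ge\frac{(960e^2)^{-d}}{5T}.
$$
For large $n$ we have $d\le2\kappa(\log n)/c_0$ and $T\le2\log n$. Thus $\mathcal R\ge n^{-C\kappa}$. ∎

### A.8 Proof of Proposition 3

Put $T=\lceil\log(2n)\rceil$ and $\eta=1/(8T)$. Let $G$ have mass $1/2$ at zero and mass $1/(2T)$ at each of $-1,\dots,-T$. With $\delta_{-T}$ the point mass at $-T$, define probability laws $G_0,G_1$ by
$$
(\tfrac12+\eta)G_1=\tfrac12G+\eta\delta_{-T},\qquad(\tfrac12-\eta)G_0=\tfrac12G-\eta\delta_{-T}.
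$$
Their distribution functions differ from that of $G$ by at most $\eta/(\frac12-\eta)\le1/(3T)$. This is less than every atom of $G$, so their quantile functions differ from $G^{-1}$ by at most $1$.

Let $X_I$ be uniform on $(0,1)$ and let $X_C$ be an independent Bernoulli variable. Set $Y^0=0$, $Y^1=X_C$ and $X=L$, and assign treatment as in A.6. Under the first law, $\mathbb EX_C=1/2$ and $L=G^{-1}(X_I)$. Under the second, $\mathbb EX_C=1/2+\eta$ and $L=G_{X_C}^{-1}(X_I)$.

Both laws have the stated structure, with $f=G^{-1}$ and $L\sim G$. Both give $\mathbb P(Y=y)\ge1/8$ for $y=0,1$. Since $w(y)=\{\mathbb P(Y^1=y)-\mathbb P(Y^0=y)\}/\mathbb P(Y=y)$, we get $|w|\le8$.

The observed laws agree outside $\{L=-T,A=1\}$, an event of probability at most $1/(2n)$. The samples are thus within $1/2$ in total variation, while the ATEs differ by $\eta$. Le Cam's bound gives risk at least $\eta/4\ge c/\log n$. ∎

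**Remark 2 (Components that are functions of $X$).** The lower bounds persist if the latent variables must be unknown functions of the covariates. We use a relabeling argument like that of Robins and Ritov (1997).

Append to $X$ an independent uniform variable $\chi$. For $\omega\in[0,1]^N$, the fractional part of $N\chi+\omega_{\lceil N\chi\rceil}$ is again uniform. Use it to generate the latent variables from their conditional law given $L$. Each $\omega$ gives a law in the same class, with the same ATE and propensity function.

Now average over uniform $\omega$. On the event that the cells $\lceil N\chi_i\rceil$ are distinct, the averaged sample law equals the one in which $\chi$ is pure noise. Letting $N\to\infty$ and applying Fatou's lemma recovers each bound.
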